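\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\tau}}

\title{Non-linear non-zero-sum Dynkin games\\ with one time-inconsistent agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract:} We consider Dynkin games in which $N$ agents play pure Bermudan strategies and use non-linear evaluations. The pay-offs satisfy an integrability condition, a semicontinuity condition at the horizon, and a condition on simultaneous stops which always holds when ties are broken by priority. We show that if $N-1$ evaluations are time-consistent, local, monotone and upper-semicontinuous, then the last one only has to be monotone: each solution of a single optimal stopping problem for the last agent gives a Nash equilibrium point. One such agent is the most that can be allowed. For continuous, strictly monotone, law-invariant evaluations, all finite games of this kind have an equilibrium if and only if at most one agent is not an expected utility maximizer. For two agents, the existence result extends to continuous time, under the usual order condition and additional regularity in time.

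\section{Introduction}

Stopping games go back to Dynkin \cite{Dyn}. For \emph{linear} evaluations, Nash equilibria in stopping times were constructed by Hamad\`ene and Zhang \cite{HZ} for two agents in continuous time, and by Hamad\`ene and Hassani \cite{HH} for $N$ agents in discrete time. In \cite{HH} the pay-offs depend on the set of agents who stop, and no agent gains by joining one who stops alone. Approximate equilibria are obtained in \cite{HHM} and, with randomized strategies, in \cite{ShS,SST}. For \emph{non-linear} evaluations, existence was proved by Grigorova and Quenez \cite{GQ} ($g$-evaluations, discrete time) and by Kentia and K\"uhn \cite{KK} (exponential utility with hedging, continuous time). Our starting point is the theorem of Grigorova, Quenez and Yuan \cite{GQY}, which treats two agents with Bermudan strategies and abstract non-linear evaluations.

In all these works, every agent is time-consistent. This is a strong restriction (cf.\ \cite{KS}), which excludes, for instance, Expected Shortfall and probability distortion. Games without expected utility have been studied in mixed strategies (cf., e.g., \cite{Cra,DSS}). We ask how much time-consistency is needed for an equilibrium in stopping times, and we obtain three results.
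\begin{itemize}
\item Theorem \ref{thm1} treats $N$ agents with Bermudan strategies and coalition-dependent pay-offs, under assumptions (H1)--(H3) below. \emph{One agent may have an arbitrary monotone evaluation.} An equilibrium exists as soon as one optimal stopping problem of this agent has a solution, as is the case for Expected Shortfall with bounded pay-offs. For two time-consistent agents, we recover the theorem of \cite{GQY} without its order condition $X^i\le Y^i$ and without two of its three continuity axioms. (The integrability condition of \cite{GQY} has to be read with absolute values; cf.\ Remark \ref{rk-compare}.)
\item Theorem \ref{thm2} gives a \emph{necessary and sufficient} condition in the class of continuous, strictly monotone, law-invariant evaluations. Existence for all finite games satisfying (H1) holds exactly when at most one agent departs from expected utility. Any two agents who depart from it can be placed in a three-date game which has no equilibrium.
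\item Theorem \ref{thm3} treats two agents who may use \emph{all stopping times}, with $X^i\le Y^i$, right-continuous data and left-upper-semicontinuous $X^i$. Only the agent who is responsible for ties has to be time-consistent.
\end{itemize}
As in \cite{GQY}, strategies are pure and are assessed at time $0$. We make no claim about subgame perfection.

The proofs in \cite{HZ,HH,GQ,GQY} iterate best responses, and use dynamic programming for each agent. We use instead the earliest time at which a given agent can be made to stop by a threat. Supporting an equilibrium by threats is a classical idea, due in perfect-information games to Mertens and Neyman (cf.\ \cite{Mer}). Closer to our construction, Perninge \cite{Per} obtains approximate equilibria of controller-stopper games from the zero-sum game of the stopper alone. For the one-agent problem, first solved in this framework in \cite{GQY0}, we adapt the regular stopping rules of Chow and Robbins (cf.\ \cite{CRS}).

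Section \ref{sec2} describes the strategies and the evaluations. Section \ref{sec3} contains the existence theorem and its proof. Section \ref{sec4} deals with law-invariant evaluations, and Section \ref{sec5} with continuous time. The Appendix contains the proof of a localisation lemma and an example.

\section{The framework}\label{sec2}

We fix a horizon $T\in(0,\infty)$, an exponent $p\in[1,\infty]$, and a probability space $(\Omega,\cf,P)$ with a filtration $(\cf_t)_{t\in[0,T]}$ satisfying the usual conditions. Relations between random variables or events hold almost surely.

Let $0=\theta_0\le\theta_1\le\cdots$ be stopping times with $\theta_k\uparrow T$. Following \cite{GQY0}, the set $\Theta$ of \textbf{Bermudan strategies} consists of the stopping times $\tau$ with $\tau(\omega)\in\{\theta_k(\omega):k\in\N\}\cup\{T\}$ for almost every $\omega$. We write $\Theta[\sigma,\pi]=\{\tau\in\Theta:\sigma\le\tau\le\pi\}$. The following properties are immediate.
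\begin{itemize}
\item[($\Theta$1)] A stopping time which, in almost every scenario, equals some term of a given sequence in $\Theta$, belongs to $\Theta$. Monotone limits of elements of $\Theta$ belong to $\Theta$.
\item[($\Theta$2)] In almost every scenario, a non-increasing sequence in $\Theta$ is eventually constant, and a non-decreasing sequence either is eventually constant or tends to $T$ without reaching it.
\end{itemize}
A non-empty subset of $\Theta$ which is stable under $\wedge$ contains a sequence decreasing to its essential infimum. If it is also stable under non-increasing limits, it therefore has a smallest element. The symmetric statement holds for $\vee$.

\begin{definition}
A family $\phi=(\phi(\tau))_{\tau\in\Theta}$ of real random variables is \emph{admissible} if each $\phi(\tau)$ is $\cf_\tau$-measurable and $\phi(\tau)=\phi(\tau')$ on $\{\tau=\tau'\}$. An admissible family is \emph{$p$-integrable} if each $\phi(\tau)$ is in $L^p$, and \emph{dominated} if $\operatorname{ess\,sup}_\tau|\phi(\tau)|\in L^p$. It is \emph{regular} if it is dominated and $\limsup_n\phi(\tau_n)\le\phi(\tau)$ whenever $\tau_n\uparrow\tau$ in $\Theta$.
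\end{definition}

\begin{definition}
A \emph{dynamic evaluation} is a family of operators $(\rho_{S,\tau})_{S,\tau\in\Theta}$ with the following properties, where $\phi$ is any $p$-integrable admissible family.
\begin{itemize}
\item[(i)] $\rho_{S,\tau}$ maps $L^p(\cf_\tau)$ into $L^p(\cf_S)$.
\item[(ii)] $\rho_{S,\tau}[\eta]=\rho_{S',\tau}[\eta]$ on $\{S=S'\}$.
\item[(iii)] $\rho_{S,\tau}[\eta]=\eta$ if $S\ge\tau$.
\item[(iv)] \emph{(monotonicity)} $\rho_{S,\tau}[\eta]\le\rho_{S,\tau}[\eta']$ if $\eta\le\eta'$.
\item[(v)] \emph{(consistency)} $\rho_{S,\theta}[\rho_{\theta,\tau}[\eta]]=\rho_{S,\tau}[\eta]$ if $S\le\theta\le\tau$.
\item[(vi)] If $\tau,\tau'\ge S$, $A\in\cf_S$ and $\tau=\tau'$ on $A$, then $\rho_{S,\tau}[\phi(\tau)]=\rho_{S,\tau'}[\phi(\tau')]$ on $A$.
\item[(U)] If $S\le\tau_n\uparrow\tau$ and $\sup_n|\phi(\tau_n)|\in L^p$, then
\[\limsup_n\rho_{S,\tau_n}[\phi(\tau_n)]\le\rho_{S,\tau}[\limsup_n\phi(\tau_n)].\]
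\end{itemize}
A \emph{static evaluation} is any family of non-decreasing maps $\rho_{0,\tau}:L^p(\cf_\tau)\to L^p(\cf_0)$, $\tau\in\Theta$.
\end{definition}

Properties (i)--(vi) are those of \cite{GQY}, and (U) is property (viii) there. Conditional expectations form a dynamic evaluation. By (ii) and (iii), $\rho_{S,\tau}[\eta]=\eta$ on $\{S=\tau\}$. The next lemma is proved in the Appendix.

\begin{lemma}[Localisation]\label{loc}
Let $\rho$ be a dynamic evaluation. Let $S\le\tau$ and $S'\le\tau'$ be in $\Theta$, and let $\eta\in L^p(\cf_\tau)$ and $\eta'\in L^p(\cf_{\tau'})$ agree on $\{\tau=\tau'=T\}$. If $S=S'$, $\tau=\tau'$ and $\eta\le\eta'$ on a set $A\in\cf_S$, then $\rho_{S,\tau}[\eta]\le\rho_{S',\tau'}[\eta']$ on $A$.
\end{lemma}

Whenever we use this lemma, both $\eta$ and $\eta'$ equal the terminal pay-off of the agent concerned on $\{\tau=\tau'=T\}$. We shall not repeat this.

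\section{The game problem}\label{sec3}

Let $\ci=\{1,\dots,N\}$, $N\ge2$, be the set of agents. For each $i\in\ci$ and each non-empty $C\subset\ci$, a $p$-integrable admissible family $R^i_C$ gives the pay-off of agent $i$ when the game is stopped by the coalition $C$. We set $X^i:=R^i_{\{i\}}$. A profile $\bt=(\tau_1,\dots,\tau_N)\in\Theta^N$ ends the game at $\nu=\min_l\tau_l$, with the coalition $C=\{l:\tau_l=\nu\}$. Agent $i$ assesses it by
\[J_i(\bt):=\rho^i_{0,\nu}[R^i_C(\nu)].\]
Only the coalition $\ci$ can occur at time $T$. So, without loss of generality, $R^i_C(T)=\zeta^i$ does not depend on $C$.

\begin{definition}
Let $\varepsilon\ge0$. A profile $\bt$ is an \emph{$\varepsilon$-equilibrium} if $J_i(\bt')\le J_i(\bt)+\varepsilon$ for each $i$ and each profile $\bt'$ differing from $\bt$ only in its $i$-th component. For $\varepsilon=0$, it is a \emph{Nash equilibrium point}.
\end{definition}

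In a given scenario, we call a coalition $C$ \emph{stable at $\tau$} if $|C|\ge2$ and $R^i_C(\tau)\ge R^i_{C\triangle\{i\}}(\tau)$ for all $i\in\ci$, that is, nobody gains by leaving or joining it. We use the following assumptions. The last two concern a given agent $i$.
\begin{itemize}
\item[(H1)] For each $\tau\in\Theta$, in almost every scenario, either some coalition is stable at $\tau$, or $R^i_{\{i,j\}}(\tau)\le R^i_{\{j\}}(\tau)$ for all $i\ne j$.
\item[(H2)] $X^i$ is dominated.
\item[(H3)] $\limsup_kX^i(\theta_k)\le\zeta^i$.
\end{itemize}

\begin{remark}\label{rk-priority}
The second alternative in (H1) is the assumption of \cite{HH,HHM}. Moreover, (H1) \emph{always holds when ties are broken by priority}, that is, when $R^i_C$ depends on $C$ only through $\min C$. Indeed, suppose that the second alternative fails in some scenario. Then $R^i_{\{i\}}(\tau)>R^i_{\{j\}}(\tau)$ for some $i<j$. Choose such a pair with $i$ minimal. Agent $i$ does not gain by leaving $\{i,j\}$, no $l<i$ gains by joining it (by minimality), and the agents $l>i$ have no influence. So $\{i,j\}$ is stable.

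We say that the game is in \emph{standard form} if $R^i_C=X^i$ for $i=\min C$, and $R^i_C=Y^i$ otherwise, for some families $Y^i$. For $N=2$ this is the game of \cite{GQY}.
\end{remark}

\begin{theorem}\label{thm1}
Assume (H1). For each $i\le N-1$, assume that $\rho^i$ is a dynamic evaluation and that (H2), (H3) hold. Let $\rho^N$ be any static evaluation. Then there are $\sigma\in\Theta$ and $G\in L^p(\cf_\sigma)$, not depending on $\rho^N$, such that the following holds with
\[\Phi(\tau):=\rho^N_{0,\tau}\big[X^N(\tau)\one_{\{\tau<\sigma\}}+G\one_{\{\tau=\sigma\}}\big],\qquad\tau\in\Theta[0,\sigma].\]
\begin{itemize}
\item[a)] For every $\nu\in\Theta[0,\sigma]$ there is a profile $\bt^\nu$ ending the game at $\nu$, with $J_N(\bt^\nu)=\Phi(\nu)$, in which agents $1,\dots,N-1$ play exact best responses. If $\varepsilon\ge0$ and $\Phi(\tau)\le\Phi(\nu)+\varepsilon$ for all $\tau\in\Theta[0,\sigma]$, then $\bt^\nu$ is an $\varepsilon$-equilibrium.
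\item[b)] If $J_N$ is real-valued and bounded above, there is an $\varepsilon$-equilibrium for each $\varepsilon>0$.
\item[c)] There is a Nash equilibrium point in each of the following cases:
\begin{itemize}
\item[1.] $\rho^N$ is a dynamic evaluation, and (H2), (H3) hold for agent $N$.
\item[2.] The pay-offs of agent $N$ lie in an interval $[-M,M]$, (H3) holds for agent $N$, and, for $|\eta|\le M$,
\begin{equation}\label{supEU}
\rho^N_{0,\tau}[\eta]=\sup_{u\in K}E[u(\eta)],
\end{equation}
where $K\subset C([-M,M])$ is a non-empty compact set of non-decreasing functions.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{remark}
Assumption (H1) does not depend on the numbering of the agents, so any of them can play the role of agent $N$. The opposite of the Expected Shortfall at level $\alpha\in(0,1)$ has the form \eqref{supEU}, with the functions $u(x)=z-(z-x)^+/\alpha$, $|z|\le M$ (cf.\ \cite{RU}).
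\end{remark}

\begin{remark}\label{rk-compare}
Case c)1, for two agents and the standard form, gives Theorem 1 of \cite{GQY}. We do not use the order condition $X^i\le Y^i$, the domination of $Y^i$, or properties (vii) and (ix) of that paper. Nor do we use the two further properties of $\rho$ assumed in its Propositions 2 and 3. In the arXiv version of \cite{GQY}, the bound (A3) is printed without absolute values. We read it with absolute values, as in (H2). The example in the Appendix shows that a bound from above alone does not suffice.
\end{remark}

The proof has three parts. We solve the one-agent problem, we study threats against one agent, and we assemble the profile $\bt^\nu$.

\begin{lemma}\label{reg}
Assume (H2) and (H3) for agent $i$. Let $\pi\in\Theta$ and $\eta\in L^p(\cf_\pi)$, with $\eta=\zeta^i$ on $\{\pi=T\}$. Then $\xi(\tau):=X^i(\tau)\one_{\{\tau<\pi\}}+\eta\one_{\{\tau\ge\pi\}}$ defines a regular family.
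\end{lemma}

\begin{proof}
The family is admissible and dominated. Let $\tau_n\uparrow\tau$. By ($\Theta$2) and admissibility, we need only consider the scenarios where $\tau_n<T=\tau$ for all $n$. If $\pi<T$, then $\xi(\tau_n)=\eta=\xi(\tau)$ eventually. If $\pi=T$, then $\limsup_n\xi(\tau_n)\le\zeta^i=\xi(\tau)$ by (H3).
\end{proof}

\begin{proposition}\label{one}
Let $\rho$ be a dynamic evaluation, $\xi$ a regular family, and $\pi\in\Theta$. There is $\tau^*\in\Theta[0,\pi]$ such that:
\begin{itemize}
\item[i)] $\xi(S)\le\rho_{S,\tau^*}[\xi(\tau^*)]$ for all $S\in\Theta[0,\tau^*]$;
\item[ii)] $\rho_{\tau^*,\tau}[\xi(\tau)]\le\xi(\tau^*)$ for all $\tau\in\Theta[\tau^*,\pi]$;
\item[iii)] $\rho_{0,\tau}[\xi(\tau)]\le\rho_{0,\tau^*}[\xi(\tau^*)]$ for all $\tau\in\Theta[0,\pi]$.
\end{itemize}
\end{proposition}

\begin{proof}
Set $m(S,\tau):=\rho_{S,S\vee\tau}[\xi(S\vee\tau)]$. By Lemma \ref{loc}, the family $m(\cdot,\tau)$ is admissible. Also, $m(S,\tau)=\xi(S)$ on $\{\tau\le S\}$. Call $\tau\in\Theta[0,\pi]$ \emph{patient} if $\xi(S)\le m(S,\tau)$ for all $S\in\Theta$. The time $0$ is patient. If $\tau$ is patient and $\xi(S\vee\tau)\le m(S\vee\tau,\tau')$, then, by monotonicity and consistency,
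\begin{equation}\label{chain}
\xi(S)\le\rho_{S,S\vee\tau}[\xi(S\vee\tau)]\le\rho_{S,S\vee\tau}[m(S\vee\tau,\tau')]=m(S,\tau\vee\tau').
\end{equation}

i) By \eqref{chain}, the set of patient times is stable under $\vee$. If $\tau_n\uparrow\tau$ and each $\tau_n$ is patient, then (U), the regularity of $\xi$ and monotonicity give $\xi(S)\le\limsup_nm(S,\tau_n)\le m(S,\tau)$. Hence there is a largest patient time $\tau^*$, and it satisfies i).

ii) Fix $\tau\in\Theta[\tau^*,\pi]$ and let
\[\mathcal E:=\{S\in\Theta[\tau^*,\tau]:\ \xi(S)\ge m(S,\tau)\}.\]
This set contains $\tau$ and is stable under $\wedge$. By ($\Theta$2) and admissibility, it is stable under non-increasing limits. Let $\tau'$ be its smallest element.

Let $S\in\Theta$ with $S\ge\tau^*$, and put $S'=S\wedge\tau'$. The event $D=\{S'<\tau',\ \xi(S')\ge m(S',\tau)\}$ is null, since $S'\one_D+\tau'\one_{D^c}\in\mathcal E$. Moreover,
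\[m(S',\tau)=\rho_{S',\tau'}[m(\tau',\tau)]\le\rho_{S',\tau'}[\xi(\tau')]=m(S',\tau').\]
So $\xi(S)\le m(S,\tau')$ on $\{S<\tau'\}$, while equality holds on $\{S\ge\tau'\}$. As this is true for every $S\ge\tau^*$, we can apply \eqref{chain} to the pair $(\tau^*,\tau')$, and $\tau'$ is patient. Thus $\tau^*=\tau'\in\mathcal E$, which is ii).

iii) Let $S=\tau\wedge\tau^*$. On $\{\tau\le\tau^*\}$ we have $m(S,\tau)=\xi(S)\le m(S,\tau^*)$, by i). On $\{\tau>\tau^*\}$ we have $m(S,\tau)=m(\tau^*,\tau)\le\xi(\tau^*)=m(S,\tau^*)$, by ii). It remains to apply $\rho_{0,S}$.
\end{proof}

We now work under the assumptions of Theorem \ref{thm1}. Consider the set of all $\tau\in\Theta$ at which, almost surely, some coalition is stable. It contains $T$ and is stable under $\wedge$. By ($\Theta$2), it is stable under non-increasing limits. Let $\kappa$ be its smallest element. Let $C^*$ be an $\cf_\kappa$-measurable choice of a coalition which is stable at $\kappa$, with $C^*=\ci$ on $\{\kappa=T\}$. For $\tau\in\Theta$, no coalition is stable at $\tau$ on $\{\tau<\kappa\}$, for otherwise we could decrease $\kappa$. Hence, by (H1),
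\begin{equation}\label{nojoin}
R^i_{\{i,j\}}(\tau)\le R^i_{\{j\}}(\tau)\quad\text{on }\{\tau<\kappa\},\quad\text{for all }i\ne j.
\end{equation}

Fix an agent $i\le N-1$. For $\pi\in\Theta[0,\kappa]$ and $\tau\in\Theta$, we set
\begin{align*}
Z^i(\pi)&:=\min_{j\ne i}R^i_{\{j\}}(\pi)\,\one_{\{\pi<\kappa\}}+R^i_{C^*}(\kappa)\,\one_{\{\pi=\kappa\}},\\
\xi^i_\pi(\tau)&:=X^i(\tau)\one_{\{\tau<\pi\}}+Z^i(\pi)\one_{\{\tau\ge\pi\}}.
\end{align*}
The family $\xi^i_\pi$ describes what agent $i$ can obtain when the others punish him at time $\pi$. It is regular by Lemma \ref{reg}, and $\xi^i_\pi(\tau)=\xi^i_{\pi'}(\tau')$ on $\{\pi=\pi',\tau=\tau'\}$.

\begin{definition}
A pair $(\nu,\pi)\in\Theta^2$ with $\nu\le\pi\le\kappa$ is \emph{deterrent} (for agent $i$) if
\begin{equation}\label{deter}
\rho^i_{\nu,\tau}[\xi^i_\pi(\tau)]\le\xi^i_\pi(\nu)\quad\text{for all }\tau\in\Theta[\nu,\pi].
\end{equation}
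It is a \emph{threat} if, in addition, $\nu<\pi$ on $\{\nu<\kappa\}$. In that case we call $\nu$ \emph{enforceable}.
\end{definition}

Every pair $(\nu,\nu)$ with $\nu\le\kappa$ is deterrent, and $(\kappa,\kappa)$ is a threat.

\begin{lemma}[Pasting]\label{paste}
Let $(\nu_n,\pi_n)$ be finitely or countably many deterrent pairs. Let $\nu\in\Theta$, and let $(A_n)$ be an $\cf_\nu$-measurable partition with $\nu=\nu_n$ on $A_n$. Then $\pi:=\sum_n\pi_n\one_{A_n}$ is in $\Theta$, and $(\nu,\pi)$ is deterrent.
\end{lemma}

\begin{proof}
We have $\{\pi\le t\}=\bigcup_n(A_n\cap\{\nu\le t\}\cap\{\pi_n\le t\})\in\cf_t$, so $\pi\in\Theta$. For $\tau\in\Theta[\nu,\pi]$, the time $\tau_n=(\tau\vee\nu_n)\wedge\pi_n$ equals $\tau$ on $A_n$. By Lemma \ref{loc}, on $A_n$,
\[\rho^i_{\nu,\tau}[\xi^i_\pi(\tau)]=\rho^i_{\nu_n,\tau_n}[\xi^i_{\pi_n}(\tau_n)]\le\xi^i_{\pi_n}(\nu_n)=\xi^i_\pi(\nu).\qedhere\]
\end{proof}

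\begin{proposition}\label{min}
There is a smallest enforceable time $\sigma^i$.
\end{proposition}

\begin{proof}
Pasting threats gives a threat. If $\nu,\nu'$ are enforceable, pasting along $\{\nu\le\nu'\}$ and its complement shows that $\nu\wedge\nu'$ is enforceable. Now let $\nu_n\downarrow\nu$, with each $\nu_n$ enforceable. By ($\Theta$2), the events $A_n=\{n\text{ is the first index with }\nu_n=\nu\}$ form an $\cf_\nu$-measurable partition. So $\nu$ is enforceable, by Lemma \ref{paste}.
\end{proof}

We fix a threat $(\sigma^i,\pi^i)$. The next proposition is the key step. It implies that agent $i$ is willing to wait until $\sigma^i$, \emph{whatever the earlier time at which another agent stops}. This is why the preferences of agent $N$ will not matter to him.

\begin{proposition}\label{key}
Let $(\nu,\pi)$ be a deterrent pair with $\nu\le\sigma^i$. Then
\[\xi^i_\pi(S)\le\rho^i_{S,\nu}[\xi^i_\pi(\nu)]\quad\text{for all }S\in\Theta[0,\nu].\]
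\end{proposition}

\begin{proof}
Let $\tau^*\le\pi$ be given by Proposition \ref{one} for $\rho^i$ and $\xi^i_\pi$. By part ii) of that proposition, $(\tau^*,\pi)$ is deterrent. Let $D=\{\tau^*<\nu\}$. We paste $(\tau^*,\pi)$ on $D$ with $(\kappa,\kappa)$ on $D^c$. The result is a threat, because $\tau^*<\nu\le\pi$ on $D$. By the minimality of $\sigma^i$, we get $\sigma^i\le\tau^*<\nu\le\sigma^i$ on $D$. So $D$ is null, and $\tau^*\in\Theta[\nu,\pi]$. By Proposition \ref{one} i), consistency and \eqref{deter},
\[\xi^i_\pi(S)\le\rho^i_{S,\nu}\big[\rho^i_{\nu,\tau^*}[\xi^i_\pi(\tau^*)]\big]\le\rho^i_{S,\nu}[\xi^i_\pi(\nu)].\qedhere\]
\end{proof}

We can now define the profiles. Let $\sigma:=\min_{i\le N-1}\sigma^i$, and let $\iota$ be the smallest $i\le N-1$ with $\sigma^i=\sigma$. As $\iota$ is $\cf_\sigma$-measurable, $\bar\pi:=\pi^\iota$ is in $\Theta$. Let $\jmath$ be the smallest $j\in\ci\setminus\{\iota\}$ which minimizes $R^\iota_{\{j\}}(\bar\pi)$. For $l\in\ci$, we set
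\[
\hat\tau_l:=\begin{cases}
\sigma&\text{on }\{\sigma<\kappa,\ \iota=l\},\\
\bar\pi&\text{on }\{\bar\pi<\kappa,\ \jmath=l\},\\
\kappa\one_{\{l\in C^*\}}+T\one_{\{l\notin C^*\}}&\text{elsewhere.}
\end{cases}
\]
The three events belong to $\cf_\sigma$, $\cf_{\bar\pi}$ and $\cf_\kappa$ respectively, so $\hat\tau_l\in\Theta$. On $\{\sigma<\kappa\}$ we have $\sigma<\bar\pi$, so agent $\iota$ stops first and alone, and agent $\jmath$ carries the threat. On $\{\sigma=\kappa\}$ we have $\bar\pi=\kappa$, and the coalition $C^*$ stops first. For $\nu\in\Theta[0,\sigma]$, we set
\begin{align*}
\bt^\nu&:=\big(\hat\tau_1,\dots,\hat\tau_{N-1},\ \nu\one_{\{\nu<\sigma\}}+\hat\tau_N\one_{\{\nu=\sigma\}}\big),\\
G&:=R^N_{\{\iota\}}(\sigma)\one_{\{\sigma<\kappa\}}+R^N_{C^*}(\kappa)\one_{\{\sigma=\kappa\}}.
\end{align*}
The profile $\bt^\nu$ ends the game at $\nu$, with the coalition
\begin{equation}\label{who}
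\{N\}\text{ on }\{\nu<\sigma\},\qquad\{\iota\}\text{ on }\{\nu=\sigma<\kappa\},\qquad C^*\text{ on }\{\nu=\kappa\}.
\end{equation}

\begin{lemma}\label{best}
In the profile $\bt^\nu$, each agent $i\le N-1$ plays a best response.
\end{lemma}

\begin{proof}
Let $\eta$ be the pay-off of agent $i$ under $\bt^\nu$. Set
\[B:=\{\nu=\sigma<\kappa,\ \iota=i\}\in\cf_\nu,\qquad\pi:=\pi^i\one_B+\nu\one_{B^c}.\]
The pair $(\nu,\pi)$ is obtained by pasting $(\sigma^i,\pi^i)$ and $(\nu,\nu)$, so it is deterrent. By \eqref{who} and the definition of $Z^i$,
\begin{equation}\label{above}
\eta\ge\xi^i_\pi(\nu),\quad\text{with equality on }B.
\end{equation}
The first time at which an agent other than $i$ stops is $\pi$. On $\{\pi<\kappa\}$, exactly one of these agents stops at $\pi$, and on $B\cap\{\pi<\kappa\}$ this agent is $\jmath$. On $\{\pi=\kappa\}$, those who stop at $\pi$ form the set $C^*\setminus\{i\}$, which is non-empty as $|C^*|\ge2$.

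Suppose that agent $i$ deviates to $\alpha\in\Theta$. The game then ends at $\beta:=\alpha\wedge\pi$. Let $\eta'$ be his new pay-off. On $\{\alpha<\pi\}$ we have $\eta'=X^i(\alpha)$. On $\{\alpha\ge\pi\}$, by \eqref{nojoin} and the stability of $C^*$, we have $\eta'\le\eta$ on $B^c$ and $\eta'\le Z^i(\pi)$ on $B$. With $S:=\alpha\wedge\nu$, we claim that
\begin{equation}\label{claim}
\rho^i_{S,\beta}[\eta']\le\rho^i_{S,\nu}[\eta].
\end{equation}
We check this on three events of $\cf_S$.

1) On $\{\alpha<\nu\}$, we have $S=\beta<\pi$, and the left-hand side equals $\xi^i_\pi(S)$. The claim follows from Proposition \ref{key} and \eqref{above}.

2) On $\{\alpha\ge\nu\}\cap B^c$, we have $S=\beta=\nu$, and the claim reads $\eta'\le\eta$.

3) On $\{\alpha\ge\nu\}\cap B$, we have $S=\nu\le\beta$ and $\eta'\le\xi^i_\pi(\beta)$. By Lemma \ref{loc}, \eqref{deter} and \eqref{above}, on this event,
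\[\rho^i_{S,\beta}[\eta']\le\rho^i_{\nu,\beta\vee\nu}[\xi^i_\pi(\beta\vee\nu)]\le\xi^i_\pi(\nu)=\eta=\rho^i_{S,\nu}[\eta].\]
Applying $\rho^i_{0,S}$ to \eqref{claim} gives $\rho^i_{0,\beta}[\eta']\le\rho^i_{0,\nu}[\eta]=J_i(\bt^\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Set $\xi(\tau):=X^N(\tau)\one_{\{\tau<\sigma\}}+G\one_{\{\tau\ge\sigma\}}$.

a) By \eqref{who}, $J_N(\bt^\nu)=\Phi(\nu)$. If agent $N$ deviates to $\alpha$, the game ends at $\alpha\wedge\sigma$. By \eqref{nojoin} and the stability of $C^*$, his pay-off is at most $\xi(\alpha\wedge\sigma)$. By monotonicity, his assessment is at most $\Phi(\alpha\wedge\sigma)$. Together with Lemma \ref{best}, this proves a).

b) By a), $\Phi$ is real-valued and bounded above, so it has an $\varepsilon$-maximizer.

c) It suffices to maximize $\Phi$. In both cases $\xi$ is regular, by Lemma \ref{reg}. In case 1, we use Proposition \ref{one} iii). In case 2, we exchange the two suprema, in the spirit of \cite{BK}. For $u\in K$, the family $u(\xi)$ is regular. Proposition \ref{one}, applied to conditional expectations, gives a time $\nu_u$ which attains $w(u):=\sup_{\tau\in\Theta[0,\sigma]}E[u(\xi(\tau))]$. The function $w$ is $1$-Lipschitz for the uniform norm, so it attains its maximum on $K$ at some $u^*$. Then $\Phi(\tau)\le w(u^*)\le\Phi(\nu_{u^*})$ for all $\tau\in\Theta[0,\sigma]$.
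\end{proof}

\begin{remark}
Assumption (H1) is sharp in the following sense. Take any table of real pay-offs at date $0$ which violates it. Then no coalition is stable, and $R^i_{\{i,j\}}(0)>R^i_{\{j\}}(0)$ for some $i\ne j$. Take the trivial filtration, $\theta_1=T$, $\zeta^j<X^j(0)$, and $\zeta^l>X^l(0)$ for $l\ne j$. There is no equilibrium. If nobody stops at $0$, agent $j$ deviates. If $j$ stops alone, $i$ joins him. If $l\ne j$ stops alone, he prefers to wait. Larger coalitions are not stable.
\end{remark}

\section{The law-invariant case}\label{sec4}

Let $\mathcal P$ be the set of compactly supported laws on $\R$, and $\mathcal P_f$ the subset of finitely supported laws. We consider functionals $U:\mathcal P\to\R$ with the following properties.
\begin{itemize}
\item[(L1)] For each $M$, $U$ is weakly continuous on the set of laws carried by $[-M,M]$.
\item[(L2)] $U(\mu)<U(\mu')$ if $\mu'\ne\mu$ and $\mu'$ dominates $\mu$ in the first stochastic order.
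\end{itemize}
We say that $U$ is \emph{of expected utility type} if there is a continuous, strictly increasing $u:\R\to\R$ such that $U(\mu)\le U(\mu')$ is equivalent to $\int u\,d\mu\le\int u\,d\mu'$. A game is called \emph{finite} if $\Omega$ is finite and $\theta_n=T$ for some $n$.

\begin{theorem}\label{thm2}
Let $U_1,\dots,U_N$ satisfy (L1) and (L2), and let agent $i$ assess a bounded pay-off by applying $U_i$ to its law. The following statements are equivalent.
\begin{itemize}
\item[a)] At most one of $U_1,\dots,U_N$ is not of expected utility type.
\item[b)] For every filtered space and every sequence $(\theta_k)$, each game with uniformly bounded pay-offs which satisfies (H1), and (H3) for all agents, has an $\varepsilon$-equilibrium for all $\varepsilon>0$.
\item[c)] Each finite game satisfying (H1) has a Nash equilibrium point.
\item[d)] Each finite game in standard form, with dates $0,T/2,T$ and with $X^i\le Y^i$ for all $i$, has a Nash equilibrium point.
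\end{itemize}
\end{theorem}

To prove that d) implies a), we embed a game of matching pennies in a Dynkin game. For this we need preference reversals of a prescribed direction, on events of a prescribed probability. For $n\ge3$ and $\mu,\mu',W\in\mathcal P_f$, we write
\[\langle\mu,\mu',W\rangle_n:=\tfrac1n\big(\mu+\mu'+(n-2)W\big).\]
We use the theorem of Herstein and Milnor \cite{HM} in the following form. Suppose that $U:\mathcal P_f\to\R$ is continuous along segments, and that $U(Q)=U(Q')$ implies $U(\frac{Q+W}2)=U(\frac{Q'+W}2)$ for all $W\in\mathcal P_f$. Then, for some $u:\R\to\R$, the maps $U$ and $Q\mapsto\int u\,dQ$ induce the same order on $\mathcal P_f$.

\begin{lemma}\label{reversal}
Let $U$ satisfy (L1) and (L2), and suppose that it is not of expected utility type. Let $e\in\{-1,1\}$. For every sufficiently large $n$, there are $x,y\in\R$ and $Q,Q',W\in\mathcal P_f$ such that
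\begin{equation}\label{rev}
\begin{aligned}
e\,\big(U\langle\delta_x,\delta_y,W\rangle_n-U\langle Q,\delta_y,W\rangle_n\big)&>0,\\
e\,\big(U\langle\delta_x,Q',W\rangle_n-U\langle Q,Q',W\rangle_n\big)&<0.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{rev} has no solution for each $n$ in an infinite set $\mathcal N$ of integers $n\ge3$. We show that $U$ is of expected utility type. Fix $Q\in\mathcal P_f$.

\emph{Step 1.} Let $n\in\mathcal N$, and let $\gamma$ be a finitely supported positive measure of mass $n-1$. By (L1) and (L2), there is a unique real $c(\gamma)$ with
\[U\Big(\frac{\delta_{c(\gamma)}+\gamma}n\Big)=U\Big(\frac{Q+\gamma}n\Big),\]
and it lies in the convex hull of the support of $Q$. Write $\gamma\to\gamma'$ if $\gamma'=\gamma-\delta_y+Q'$, for some $y$ with $\gamma(\{y\})\ge1$ and some $Q'\in\mathcal P_f$. In that case $e\,c(\gamma')\le e\,c(\gamma)$. Otherwise, any $x$ strictly between $c(\gamma)$ and $c(\gamma')$ would solve \eqref{rev}, with $W=(\gamma-\delta_y)/(n-2)$.

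Let $\gamma^0=(n-1)\delta_0$ and $c_n=c(\gamma^0)$. Each $\gamma$ is reached from $\gamma^0$ in $n-1$ moves, by taking $y=0$ and $Q'=\gamma/(n-1)$ each time. Conversely, $\gamma^0$ is reached from $\gamma$ if all the atoms of $\gamma$ have mass at least $1$. Indeed, consider an atom $y\ne0$ of mass $k+s$, with $k\ge1$ an integer and $0\le s<1$. It is transferred to $0$ by one move with $Q'=(1-s)\delta_y+s\delta_0$, followed by $k$ moves with $Q'=\delta_0$. Hence
\begin{equation}\label{const}
c(\gamma)=c_n\quad\text{if all the atoms of }\gamma\text{ have mass at least }1.
\end{equation}

\emph{Step 2.} Along a subsequence of $\mathcal N$, $c_n$ converges to some $c_Q$. Let $\lambda\in(0,1)$, and let $W\in\mathcal P_f$ charge every atom of $Q$. Put $k=\lfloor\lambda n\rfloor$ and
\[\gamma_j=j\delta_{c_n}+(k-1-j)Q+(n-k)W,\qquad0\le j\le k-1.\]
For large $n$, \eqref{const} applies to all the $\gamma_j$. Since $\delta_{c_n}+\gamma_j=Q+\gamma_{j+1}$ for $j\le k-2$, we obtain
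\[U\Big(\frac{kQ+(n-k)W}n\Big)=U\Big(\frac{k\delta_{c_n}+(n-k)W}n\Big).\]
Letting $n\to\infty$ along the subsequence gives
\begin{equation}\label{indep}
U(\lambda Q+(1-\lambda)W)=U(\lambda\delta_{c_Q}+(1-\lambda)W).
\end{equation}
By (L1), this extends to all $\lambda\in[0,1]$ and all $W\in\mathcal P_f$.

\emph{Step 3.} With $\lambda=1$ we get $U(Q)=U(\delta_{c_Q})$. So $U(Q)=U(Q')$ implies $c_Q=c_{Q'}$, and \eqref{indep} with $\lambda=\frac12$ shows that the theorem of Herstein and Milnor applies. The resulting function $u$ is strictly increasing by (L2). Its range is an interval, because $\int u\,dQ=u(c_Q)$ for all $Q\in\mathcal P_f$. So $u$ is continuous. Finally, the identity $U(\mu)=U(\delta_{u^{-1}(\int u\,d\mu)})$ extends from $\mathcal P_f$ to $\mathcal P$ by (L1). Thus $U$ is of expected utility type.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
a) $\Rightarrow$ b). After renumbering, agents $1,\dots,N-1$ have utility functions $u_1,\dots,u_{N-1}$. We replace their pay-offs by $u_i(R^i_C)$ and their evaluations by conditional expectations. Assumptions (H1)--(H3) hold for the new game, and an exact best response in it is one in the original game. As $J_N$ is bounded by (L2), we conclude by Theorem \ref{thm1} a), with $p=\infty$ and $\nu$ an $\varepsilon$-maximizer of $\Phi$.

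b) $\Rightarrow$ c). A finite game satisfies (H3) and has finitely many profiles. So an $\varepsilon$-equilibrium is exact when $\varepsilon$ is small.

c) $\Rightarrow$ d). This follows from Remark \ref{rk-priority}.

d) $\Rightarrow$ a). Suppose that $U_a$ and $U_b$, with $a\ne b$, are not of expected utility type. By Lemma \ref{reversal}, for one and the same $n$, we can solve \eqref{rev} for $U_a$ with $e=1$, and for $U_b$ with $e=-1$. Denote the solutions by $(x_i,y_i,Q_i,Q'_i,W_i)$, $i\in\{a,b\}$.

Take a finite space $\Omega$, divided into events $E_a,E_b,E_0$ of probabilities $\frac1n,\frac1n,1-\frac2n$, which carries random variables $\zeta^a,\zeta^b$ with the following conditional laws:
\[
\begin{array}{c|ccc}
&E_a&E_b&E_0\\\hline
\zeta^a&Q_a&Q'_a&W_a\\
\zeta^b&Q'_b&Q_b&W_b
\end{array}
\]
For the other agents, set $\zeta^i=0$ and $E_i=\emptyset$. The $\sigma$-algebra $\cf_t$ is trivial for $t<T/2$, is generated by the partition for $T/2\le t<T$, and contains all events for $t=T$. Let $M$ be strictly larger than the absolute values of all the $x_i$, $y_i$ and $\zeta^i$. At the dates $0$ and $T/2$ we set $X^i=-M$ and $Y^i=M$, with these exceptions:
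\[X^a(T/2)=x_a,\ \ Y^b(T/2)=y_b\ \text{ on }E_a;\qquad X^b(T/2)=x_b,\ \ Y^a(T/2)=y_a\ \text{ on }E_b.\]
This is a game as in d). Suppose that $\bt$ is a Nash equilibrium point. We call the smallest member of the stopping coalition \emph{responsible}.

First, no agent $i$ receives $-M$ with positive probability. To see this, let him play $T/2$ on $E_i\cap\{\tau_i=T/2\}$, and $T$ elsewhere. Postponing his stop has no effect on his pay-off where he is not responsible. Hence his pay-off strictly increases where it was $-M$, and is unchanged elsewhere. The assertion follows from (L2).

Consequently nobody stops at $0$, and nobody stops at $T/2$ on $E_0$. On $E_i$, for $i\in\{a,b\}$, either nobody stops at $T/2$, or agent $i$ stops at $T/2$ and is responsible. In the latter case we say that $i$ \emph{acts}. The law of the pay-off of agent $a$ is $\langle\mu,\mu',W_a\rangle_n$. Here $\mu=\delta_{x_a}$ if $a$ acts, and $\mu=Q_a$ otherwise; $\mu'=\delta_{y_a}$ if $b$ acts, and $\mu'=Q'_a$ otherwise.

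If $a$ does not act, he can turn $\mu$ into $\delta_{x_a}$ by stopping on $E_a$. If he acts, then by waiting on $E_a$ he turns $\mu$ into $Q_a$, or into $\delta_M$, which dominates $Q_a$. So, by \eqref{rev} with $e=1$, agent $a$ acts if and only if $b$ acts. In the same way, by \eqref{rev} with $e=-1$, agent $b$ acts if and only if $a$ does not. This is a contradiction.
\end{proof}

\begin{remark}
Expected Shortfall does not satisfy (L2), but two agents who use it may also have no equilibrium. Let $U(\mu)$ be the mean of the lower half of $\mu$, and let $Q=\frac12(\delta_0+\delta_4)$. Then
\[U(\delta_1)=1>\tfrac12=U\big(\tfrac{Q+\delta_1}2\big),\qquad U\big(\tfrac{\delta_1+\delta_4}2\big)=1<2=U\big(\tfrac{Q+\delta_4}2\big).\]
So \eqref{rev} holds with $n=2$ and $x=1$, taking $(y,Q')=(1,\delta_4)$ for $e=1$ and $(y,Q')=(4,\delta_1)$ for $e=-1$. The above proof applies with $E_0=\emptyset$. It uses strict monotonicity only to raise a pay-off on the event where it takes its lowest value $-M$, and this strictly increases $U$.
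\end{remark}

\section{The continuous-time case}\label{sec5}

In this section, $\Theta$ is the set of \textbf{all} stopping times with values in $[0,T]$, and the definitions of Sections \ref{sec2} and \ref{sec3} refer to this set. Property ($\Theta$1) remains true, but ($\Theta$2) fails. We consider two agents and a game in standard form, so that agent $1$ is responsible for ties and $X^i(T)=Y^i(T)$. An admissible family $\phi$ is \emph{right-continuous} if $\phi(\tau_n)\to\phi(\tau)$ a.s.\ whenever $\tau_n\downarrow\tau$. For an agent $i$, we introduce two assumptions.
\begin{itemize}
\item[(H4)] $X^i\le Y^i$, both families are dominated and right-continuous, and $X^i$ is regular.
\item[(H5)] $\rho^i$ is a dynamic evaluation, and the following limits hold in probability:
\begin{itemize}
\item[1.] $\rho^i_{S_n,\tau}[\eta]\to\rho^i_{S,\tau}[\eta]$, if $\tau\ge S_n\downarrow S$;
\item[2.] $\rho^i_{S,\tau_n}[\eta_n]\to\rho^i_{S,\tau}[\eta]$, if $\tau_n\downarrow\tau\ge S$, $\eta_n\in L^p(\cf_{\tau_n})$, $\eta_n\to\eta$ a.s.\ and $\sup_n|\eta_n|\in L^p$.
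\end{itemize}
\end{itemize}
Conditional expectations satisfy (H5). So do $g$-evaluations with a standard Lipschitz driver in a Brownian filtration, for $p=2$. This follows from the continuity of the solutions, the comparison theorem and the conditional a priori estimates for BSDEs (cf.\ \cite{EPQ}), applied on $[0,T]$ to the drivers $g\one_{\{t\le\tau\}}$.

\begin{theorem}\label{thm3}
Assume (H4) and (H5) for agent $1$, and let $\rho^2$ be any static evaluation. Then statements a) and b) of Theorem \ref{thm1} hold, with $N=2$ and $G=Y^2(\sigma)$.

Assume in addition (H4) for agent $2$. If (H5) holds for agent $2$, or if his pay-offs lie in $[-M,M]$ and $\rho^2$ has the form \eqref{supEU}, then the game has a Nash equilibrium point.
\end{theorem}

\begin{proof}
Assumption (H1) holds by Remark \ref{rk-priority}. In Section \ref{sec3}, ($\Theta$2) and (H3) were used in four places only. We replace each of these arguments, and the rest of the proof is unchanged.

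1) \emph{Existence of $\kappa$.} The coalition $\{1,2\}$ is stable at $\tau$ exactly on $\{X^1(\tau)=Y^1(\tau)\}$. By right-continuity, this condition passes to non-increasing limits. So $\kappa$ exists. We have $Z^1(\pi)=Y^1(\pi)$ for all $\pi\le\kappa$, and $G=Y^2(\sigma)$.

2) \emph{Lemma \ref{reg}.} By 1), we need it only for $\xi(\tau)=X^i(\tau)\one_{\{\tau<\pi\}}+Y^i(\pi)\one_{\{\tau\ge\pi\}}$, with agent $i$ satisfying (H4). This family is dominated and right-continuous. Let $\tau_n\uparrow\tau$. If $\tau_n\ge\pi$ for some $n$, then $\xi(\tau_n)=\xi(\tau)$ eventually. Otherwise $\tau\le\pi$, and $\limsup_n\xi(\tau_n)\le X^i(\tau)\le\xi(\tau)$. So $\xi$ is regular.

3) \emph{The set $\mathcal E$ in Proposition \ref{one}.} The proposition is applied only to right-continuous families and to evaluations satisfying (H5). By (H5).1, the set $\mathcal E$ is then stable under non-increasing limits.

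4) \emph{Proposition \ref{min}.} We omit the superscript $1$. We must show that a non-increasing limit of enforceable times is enforceable. Note that $\xi_\pi(\nu)=X(\nu)$ for every threat $(\nu,\pi)$, since $X(\kappa)=Y(\kappa)$.

Let $(\nu,\pi)$ and $(\nu',\pi')$ be threats with $\nu'\le\nu$. We claim that $(\nu',\pi'')$ is a threat, where
\[\pi'':=\pi'\one_{\{\pi'\le\nu\}}+\pi\one_{\{\pi'>\nu\}}\le\pi.\]
On $\{\pi'>\nu\}$ we have $\nu<\kappa$, hence $\pi>\nu\ge\nu'$. So $\nu'<\pi''$ on $\{\nu'<\kappa\}$. Let $\tau\in\Theta[\nu',\pi'']$, $S=\tau\wedge\nu$ and $A=\{\nu<\pi',\ \nu\le\tau\}\in\cf_S$. Then $S\in\Theta[\nu',\pi']$. On $A$, we have $S=\nu$ and $\pi''=\pi$, so Lemma \ref{loc} and \eqref{deter} give
\[\rho_{S,\tau}[\xi_{\pi''}(\tau)]=\rho_{\nu,\tau\vee\nu}[\xi_\pi(\tau\vee\nu)]\le X(\nu)=\xi_{\pi'}(S).\]
On $A^c$, we have $S=\tau$, and either $\pi''=\pi'$ or $\tau<\pi'\wedge\pi''$. So $\rho_{S,\tau}[\xi_{\pi''}(\tau)]=\xi_{\pi'}(S)$ there. Therefore
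\[\rho_{\nu',\tau}[\xi_{\pi''}(\tau)]\le\rho_{\nu',S}[\xi_{\pi'}(S)]\le X(\nu')=\xi_{\pi''}(\nu'),\]
which proves the claim.

Now let $(\nu_n,\pi_n)$ be threats with $\nu_n\downarrow\nu$. By the claim and induction, we may assume that $\pi_n\downarrow\pi$, for some $\pi\ge\nu$. For $\tau\in\Theta[\nu,\pi]$, set
\[\tau_n:=\pi_n\one_{\{\tau=\pi\}}+(\tau\vee\nu_n)\one_{\{\tau<\pi\}}\in\Theta[\nu_n,\pi_n].\]
Then $\tau_n\downarrow\tau$. On $\{\tau=\pi\}$ we have $\xi_{\pi_n}(\tau_n)=Y(\pi_n)$, and on $\{\tau<\pi\}$ we have $\xi_{\pi_n}(\tau_n)=X(\tau_n)$ eventually. So $\xi_{\pi_n}(\tau_n)\to\xi_\pi(\tau)$. Applying $\rho_{\nu,\nu_n}$ to \eqref{deter} gives
\[\rho_{\nu,\tau_n}[\xi_{\pi_n}(\tau_n)]\le\rho_{\nu,\nu_n}[X(\nu_n)].\]
By (H5).2, we obtain $\rho_{\nu,\tau}[\xi_\pi(\tau)]\le X(\nu)\le\xi_\pi(\nu)$. So $(\nu,\pi)$ is deterrent. Taking $\tau=\nu$ shows that $Y(\nu)=X(\nu)$ on $\{\nu=\pi\}$. By 1), this forces $\nu=\kappa$ on that event. Hence $(\nu,\pi)$ is a threat.
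\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{loc}]
We have $A\in\cf_{S\wedge S'}$. By (ii), we may replace both $S$ and $S'$ by $S\wedge S'$, and so assume $S=S'$. On $\{S=T\}$ we have $\tau=\tau'=T$ and $\eta=\eta'$. We may therefore enlarge $A$ so that it contains $\{S=T\}$. Set
\[\tau_1=\tau\one_A+S\one_{A^c},\qquad\tau_2=\tau\one_A+T\one_{A^c},\qquad\eta_1=\eta\one_{\{\tau_1=\tau\}}.\]
The families $\phi(\nu)=\eta\one_{\{\nu=\tau\}}$ and $\phi_1(\nu)=\eta_1\one_{\{\nu=\tau_1\}}$ are admissible and $p$-integrable. Since $\tau_1<\tau_2$ on $A^c$, we have $\phi_1(\tau_2)=\eta\one_A$. Applying (vi) to $\phi$ and then to $\phi_1$ gives
\[\rho_{S,\tau}[\eta]=\rho_{S,\tau_1}[\eta_1]=\rho_{S,\tau_2}[\eta\one_A]\quad\text{on }A.\]
Likewise $\rho_{S,\tau'}[\eta']=\rho_{S,\tau_2}[\eta'\one_A]$ on $A$, with the same $\tau_2$. We conclude by monotonicity.
\end{proof}

\noindent\textbf{A bound from above cannot replace (H2).} Let $p=2$ and $\theta_k=T(1-2^{-k})$. Let $\cf_t$ be trivial for $t<T$, and let $\cf_T$ be generated by a standard Gaussian variable $\zeta$. All stopping times are deterministic. Put $\chi(\eta)=1$ if $\eta\le\zeta$ a.s., and $\chi(\eta)=0$ otherwise. Both agents use the operators defined by (iii) and by
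\[\rho_{\theta_j,\theta_k}[x]=\min(x+k-j,-j)\quad(j<k),\qquad\rho_{\theta_j,T}[\eta]=-j-\chi(\eta).\]
Properties (i)--(vi) are checked directly, and (U) holds because $\chi$ vanishes on constants. The operators are continuous along non-decreasing sequences, and $\rho_{\theta_j,T}[\eta]\to-\infty$. So properties (vii) and (ix) of \cite{GQY} hold as well.

Consider the game in standard form with $X^i(\theta_k)=-k-\frac1{k+2}$, $Y^i(\theta_k)=0$ and $\zeta^i=\zeta$. We have $X^i\le Y^i\le\zeta^+$, and (H3) holds. If the game ends at $\theta_k$, the assessment of the responsible agent is $-\frac1{k+2}$. By playing $\theta_{k+1}$ he obtains $0$ or $-\frac1{k+3}$. If the game ends at $T$, the assessment of agent $1$ is $-1$, and he obtains $-\frac12$ by stopping at $0$. So there is no Nash equilibrium point.

\end{document}
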